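# On Unbundling Ordered Treatments without a Single Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal treatment effect analysis of an ordered treatment usually rests on a single latent index. I assume instead that the instrument is valid and that each recoded indicator $1(D\ge d)$ satisfies LATE monotonicity, with its own latent factor. The sharp identified set is then a chain of binary selection models tied by linear equations. I apply this result to $K$ random judges whose thresholds depart from a common stringency ranking by independent uniform noise of size $\varepsilon$. For bounded outcomes satisfying an overlap condition, sharp bounds on dose-specific effects within the judges' range have width of exact order $1/(1+K\varepsilon)+\log K/K$. For binary outcomes and judges drawn from a fixed density, under continuity and support conditions, I find the leading constant. It shows that a correct single-index assumption asymptotically narrows these bounds by a factor of at most two.

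&nbsp;

An instrument that changes whether people are schooled, insured or incarcerated often also changes for how long. Rose and Shem-Tov (2021b) show that recoding such a treatment as "any exposure" gives an interpretable estimand when there are extensive margin compliers only (EMCO). Otherwise the estimand bundles the effects of several doses. They also describe the obstacle to separating these effects: the local average treatment effect (LATE) assumptions correspond to a selection model with one latent factor per dose (Vytlacil, 2006). Applied work typically reduces the number of factors to one. EMCO reduces it to two, and the two reductions are compatible only in special cases.

This paper solves the identification problem for dose-specific effects with no reduction, and then measures what the reduction to one factor buys. I assume that the instrument is valid and that each indicator $1(D\ge d)$ responds monotonically to it. Different indicators may rank the instrument's values differently, and the dependence among their latent factors is unrestricted. Theorem 1 shows that binary selection models for the separate indicators can always be joined into one ordered model, provided they fit the data and agree on the distribution of each potential outcome. With a discrete instrument and outcome, sharp bounds therefore come from a program whose size is linear in the number of doses and in the number of instrument values.

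I then ask when these bounds are narrow. Suppose that $K$ judges are drawn at random and that their thresholds deviate from a common stringency ranking by independent uniform noise of size $\varepsilon$. For bounded outcomes satisfying an overlap condition, Theorem 2 shows that the bounds on a dose-specific effect within the judges' range have width of exact order
$$\frac{1}{1+K\varepsilon}+\frac{\log K}{K}.$$
The case $\varepsilon=0$ satisfies the monotonicity condition of Angrist and Imbens (1995), and there the bounds never close. They close exactly when disagreement is large relative to $1/K$, the spacing between adjacent judges.

Theorem 3 gives the leading constant for binary outcomes with continuous, interior conditional means, when adjacent thresholds have a fixed bounded density that is lower semicontinuous and positive on a connected set. In these designs, correctly assuming a single index asymptotically narrows the bounds by at most half, whatever the number of doses. When judges share one ranking, by contrast, the same assumption can turn nearly uninformative bounds into a point.

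In related work, Heckman, Urzua and Vytlacil (2006) identify dose-specific effects under a single index when continuous instruments move each threshold. Cunha, Heckman and Navarro (2007) and Lee and Salanié (2018) give conditions for point identification with several unobservables. Bounds in the style of Mogstad, Santos and Torgovitsky (2018) have been developed for ordered treatments under a single index (Rose and Shem-Tov, 2021a; Tan, Blanchet and Syrgkanis, 2026). Kamat, Norris and Pecenco (2026) cover more general choice models but require the selection model to be identified up to a finite-dimensional parameter. Kwon and Roth (2024) and Kaido and Ponomarev (2026) characterize the testable implications of ordered monotonicity. For a binary treatment, Kolesár, Montiel Olea and Roth (2026) avoid enumerating response types by working one judge at a time. Theorem 1 works one threshold at a time, and must also keep choices nested across thresholds.

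The proofs borrow several tools. Quantile coupling, gluing of distributions, and the shortest-path solution of difference constraints are classical. The paths in Section 3 resemble those that connect workers and firms in fixed effects models (Abowd, Kramarz and Margolis, 1999). The branching argument for Theorem 3 follows the approach of Barbour and Reinert (2001), who study a circle with uniformly placed shortcuts. Here the shortcuts are not uniform, and travel costs depend on location and direction.

## 1 Setting and notation

The treatment is $D\in\{0,\dots,J\}$ with $J\ge2$, and the instrument $Z$ has arbitrary support. Potential treatments are $D(z)$, potential outcomes are $Y(d)$, and we observe $Z$, $D=D(Z)$ and $Y=Y(D)$. Covariates are suppressed. The data identify
$$p_d(z)=\Pr(D\ge d\mid Z=z),\qquad Q_d(z)=\Pr(Y\in\cdot\,,D=d\mid Z=z).$$
Doses $1,\dots,J-1$ are called *interior*.

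**Assumption 1 (Monotone recodings).** There are random variables $V_1,\dots,V_J$, each uniform on $[0,1]$, such that:

(i) $(Y(0),\dots,Y(J),V_1,\dots,V_J)$ is independent of $Z$;

(ii) for every $z$ and $d\ge1$, $\;1(D(z)\ge d)=1(V_d\le p_d(z))$ almost surely.

Part (ii) is the latent index form of LATE monotonicity (Vytlacil, 2002), applied to each indicator separately. Angrist–Imbens monotonicity, and hence the EMCO model, adds that $p_1,\dots,p_J$ all rank instrument values in the same way. The *single-index model* adds instead that $V_1=\dots=V_J$.

Assumption 1 allows one judge to incarcerate more often than another but give fewer long sentences. This does not force a single index. If $p_d-p_{d+1}\ge g>0$ for all judges, any copula with $V_{d+1}\ge V_d-g$ is allowed.

Call a threshold vector $\pi\in[0,1]^J$ *admissible* if, almost surely, $V_{d+1}\le\pi_{d+1}$ implies $V_d\le\pi_d$ for every interior $d$. Such a policy assigns the dose $D(\pi)=\sum_d1(V_d\le\pi_d)$. Each observed $p(z)$ is admissible. For admissible $\pi$ and $\pi'$,
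$$\mathbb E[Y(D(\pi'))-Y(D(\pi))]=\sum_{d=1}^J\int_{\pi_d}^{\pi'_d}\mathbb E[Y(d)-Y(d-1)\mid V_d=v]\,dv. \tag{1}$$
The recoded Wald estimand divides this entire sum by $\pi_1'-\pi_1$. To unbundle it, or to evaluate a new policy, one needs the dose-specific effects
$$\Delta_d(s,t)=\mathbb E[Y(d)-Y(d-1)\mid s<V_d\le t].$$
These include the components of the average causal response of Angrist and Imbens (1995).

## 2 Recoding at every threshold: The sharp identified set

The $d$th *margin* $M_d$ is the distribution of $(Y(d-1),Y(d),V_d)$. It is an ordinary binary selection model. Given candidate margins $M_1,\dots,M_J$ with uniform last coordinates, define the measures
$$A_d(u)=M_d\big(Y(d)\in\cdot\,,\,V_d\le u\big),\qquad B_d(v)=M_{d+1}\big(Y(d)\in\cdot\,,\,V_{d+1}\le v\big).$$
The first describes people who reach dose $d$, and the second those who go beyond it. For the end doses, set $p_0=\pi_0=1$, $p_{J+1}=\pi_{J+1}=0$, $A_0(1)=B_0(1)$ and $B_J(0)=0$.

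**Theorem 1.** *Let outcomes take values in a standard Borel space.*

*(i) Let $\Pi$ be any set of threshold vectors. There is a joint distribution with margins $M_1,\dots,M_J$ under which every $\pi\in\Pi$ is admissible if and only if, for all interior $d$ and all $\pi\in\Pi$,*
$$A_d(1)=B_d(1)\quad\text{and}\quad A_d(\pi_d)\ge B_d(\pi_{d+1}).$$

*(ii) Under Assumption 1, the sharp identified set for $(M_1,\dots,M_J)$ consists of the margins with $A_d(1)=B_d(1)$ for interior $d$ and*
$$A_d(p_d(z))-B_d(p_{d+1}(z))=Q_d(z)\quad\text{for all }z\text{ and }d=0,\dots,J. \tag{2}$$

*(iii) The identified set for $B_0,(A_1,B_1),\dots,(A_{J-1},B_{J-1}),A_J$ is a Cartesian product across doses. The same holds in the single-index model, whose only further restriction is $A_d=B_d$ for interior $d$.*

All proofs are in the Appendix. The content of the theorem is that the copula of $(V_1,\dots,V_J)$ drops out. Any assumption about the margins can be added to (2) without losing sharpness. Examples are monotone treatment response and monotone or parametric marginal treatment effects.

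With $K$ instrument values and a finite outcome set $\mathcal Y$, cut each $V_d$ at its observed thresholds and at $s$ and $t$. Sharp bounds on $\Delta_d(s,t)$ then solve a linear program in at most $J(K+3)|\mathcal Y|^2$ cell probabilities. For comparison, Angrist–Imbens monotonicity allows $\binom{K+J}{J}$ response types.

Part (i) also reaches beyond adjacent doses, because it applies to enlarged outcomes. Replacing $Y(d)$ by $(Y(0),Y(d))$ and imposing (2) on the observed coordinate gives a sharp linear program for $\mathbb E[Y(d)-Y(0)\mid D=d]$. Using $(Y(d-1),Y(d))$ lets one impose concavity of individual responses. Each costs one more factor of $|\mathcal Y|$.

## 3 Implications for the width of bounds

From now on outcomes lie in $[0,1]$. Fix an interior dose $d$ and take two copies of $[0,1]$: an *entry rail* for $V_d$ and an *exit rail* for $V_{d+1}$. Let $m(x)$ equal $\mathbb E[Y(d)\mid V_d=x]$ on the first and $\mathbb E[Y(d)\mid V_{d+1}=x]$ on the second. Put $\Phi(x)=\int_0^xm$ on each rail.

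For every $z$, join $p_d(z)$ on the entry rail to $p_{d+1}(z)$ on the exit rail by a *rung*. Add two *end rungs*, joining $0$ to $0$ and $1$ to $1$. By Theorem 1, the change in $\Phi$ across every rung is known.

A path on this ladder is a finite sequence of moves along rails and across rungs. Crossing a rung is free. Define two distances from $x$ to $x'$:

- $\rho(x,x')$ is the infimum of the length traveled along rails. It depends only on the first stage.
- $c(x,x')$ is the infimum of the cost when moving up a rail costs $1-m$ per unit length and moving down costs $m$.

The single-index ladder has one rail, which carries both ends of each rung, and no end rungs.

**Assumption 2 (Overlap).** For each interior $d$ there are $\eta>0$ and distributions $G_0,G_1$ with means $\mu_0<\mu_1$ such that the conditional distributions of $Y(d)$ given $V_d$, and given $V_{d+1}$, are almost surely at least $\eta(G_0+G_1)$ as measures.

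This holds for a binary outcome if $m$ is bounded away from zero and one. It also holds if conditional outcome densities are bounded below on a common interval.

**Proposition 1.** *Let Assumption 1 hold, and let $w(s,t)$ be the length of the sharp identified interval for $\Phi(t)-\Phi(s)$.*

*(i) $w(s,t)\le c(s,t)+c(t,s)\le\rho(s,t)$.*

*(ii) For binary outcomes, the interval is $\Phi(t)-\Phi(s)+[-c(t,s),\,c(s,t)]$.*

*(iii) Under Assumption 2, $w(s,t)\ge2\eta(\mu_1-\mu_0)\,\rho(s,t)$.*

*If a single index holds and is imposed, the same statements hold on the single-index ladder.*

The endpoints in (ii) can be computed from the data. Adding $\Phi(t)-\Phi(s)$ to the cost of a path from $s$ to $t$ leaves its upward rail length plus a signed sum of the moments $\mathbb E[Y1(D=d)\mid Z=z]$ over the rungs it crosses. Under overlap, $\rho(s,t)=0$ is necessary and sufficient for point identification, for any instrument.

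Let $W_d(s,t)$ be the width of the sharp bounds on $\Delta_d(s,t)$. By Theorem 1(iii),
$$W_d(s,t)=\frac{w_d(s,t)+w_{d-1}(s,t)}{t-s}, \tag{3}$$
where $s,t$ lie on the entry rail for dose $d$ and on the exit rail for dose $d-1$. For an end dose, (2) identifies the increments of $\Phi$ between observed thresholds. Its term in the numerator is therefore at most the sum of the distances from $s$ and $t$ to the nearest observed thresholds.

A single index can matter greatly when judges share one ranking. Let $J=2$, $p_1(z)=z$ and $p_2(z)=\alpha z$ for $z\in[0,1]$, with $0<\alpha<1$. Let outcomes be independent fair coins. Under a single index, rungs link $z,\alpha z,\alpha^2z,\dots$, so $\rho=0$ and $\Delta_1(s,t)$ is point identified. Without it, a shortest path crosses to the exit rail and back, so $W_1(s,t)=\alpha$. The width would be one if nothing were known about $Y(1)$.

## 4 Application: Designs with many judges

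Now fix the population and draw $K$ judges independently. Assumption 1 is taken to hold for every judge who can be drawn. The researcher knows $Q_d(k)$ for each sampled judge $k$, so the bounds are random only through the draw of judges.

### 4.1 How much disagreement is needed

Let judge $k$ have thresholds
$$p_d(k)=\varphi_d(T_k+\varepsilon\,\xi_{dk}). \tag{4}$$
Stringency $T_k$ is uniform on $[0,1]$, the deviations $\xi_{dk}$ are uniform on $[-1,1]$, and all are independent. Here $0\le\varepsilon\le\bar\varepsilon\le1/2$. Each $\varphi_d:[-\bar\varepsilon,1+\bar\varepsilon]\to(0,1)$ is increasing and Lipschitz, with a Lipschitz inverse.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with outcomes in $[0,1]$ and judges drawn from (4). Fix $d\in\{1,\dots,J\}$ and $\varphi_d(0)<s<t<\varphi_d(1)$. For any sequence $\varepsilon=\varepsilon_K\in[0,\bar\varepsilon]$, put*
$$r_K=\frac1{1+K\varepsilon_K}+\frac{\log K}{K}.$$
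*Then both $W_d(s,t)/r_K$ and $r_K/W_d(s,t)$ are bounded in probability. In particular, $W_d(s,t)\to0$ in probability if and only if $K\varepsilon_K\to\infty$.*

When judges agree, the rungs are parallel and offer no shortcut. When they disagree, a walk of about $1/K$ reaches a rung that advances the path by about $\varepsilon$. This gives the first term. The second is the cost of finding a route that lands on the target. No smoothness of the marginal treatment effects is used.

### 4.2 The value of a single index

**Assumption 3 (Fixed dispersion).** Outcomes are binary, and judges' threshold vectors are independent draws from a fixed distribution. For each interior $d$:

(i) $(p_d,p_{d+1})$ has a bounded, lower semicontinuous density $f_d$, and $\{f_d>0\}$ is connected;

(ii) $m$ is continuous on both rails, with values in $(0,1)$.

Say that $s\in(0,1)$ is *covered* at margin $d$ if, for each interior $j\in\{d-1,d\}$, it is the $p_d$-coordinate of a point where $f_j>0$. Let $H_d$ be the integral operator on $L^2[0,1]$ with kernel
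$$H_d(u,v)=\frac{f_d(u,v)}{\sqrt{\operatorname{Var}(Y(d)\mid V_d=u)\,\operatorname{Var}(Y(d)\mid V_{d+1}=v)}}.$$
Define the operator norms $\lambda_d=\|H_d\|$ and $\lambda_d^{SI}=\|H_d+H_d^*\|$ for interior $d$. Set both to $\infty$ for the end doses.

**Theorem 3.** *Let Assumptions 1 and 3 hold, and let $s<t$ be covered at margin $d$.*

*(i) As $K\to\infty$,*
$$\frac{K}{\log K}\,W_d(s,t)\ \xrightarrow{p}\ \frac{2}{t-s}\left(\frac1{\lambda_{d-1}}+\frac1{\lambda_d}\right).$$

*(ii) Suppose the population has a single index, and let $W_d^{SI}$ be the sharp width when this is imposed. Then (i) holds for $W_d^{SI}$ with $\lambda^{SI}$ in place of $\lambda$. The ratio $W_d/W_d^{SI}$ converges in probability to a constant in $[1,2]$, and neither endpoint can be improved.*

As an illustration, take $J=2$, fair-coin outcomes and the target $\Delta_1(0.45,0.55)$. If $(p_1,p_2)$ is uniform on $(0.4,0.6)\times(0.1,0.3)$, then $\lambda_1=20$. The leading term of the width is $\log K/K$, or about $0.026$ with 200 judges. If the judges lie on the increasing diagonal of the same square, the width is at least one for every $K$. Each threshold has the same marginal distribution in the two designs.

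## 5 Conclusion

Under monotone recodings, the number of latent factors is no obstacle to sharp analysis of dose-specific effects. What governs the width of the bounds is how instrument values are ranked at adjacent thresholds, and this can be read from the first stage. Where the rankings coincide, a single index may supply nearly all of the identification. In the dispersed, binary-outcome designs of Theorem 3, it asymptotically supplies at most a factor of two.

These are identification results, and they leave out sampling error from finite caseloads. Assumption 1 is also a real restriction. For example, it generally fails in a hurdle model in which judges differ separately at both steps.

# Appendix

## A Proofs

Throughout, "w.h.p." means with probability tending to one.

### A.1 Proof of Theorem 1

**Part (i).** Both $A_d(1)$ and $B_d(1)$ are the distribution of $Y(d)$. If $\pi$ is admissible, the events $\{V_d\le\pi_d\}$ are nested, so
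$$A_d(\pi_d)-B_d(\pi_{d+1})=\Pr(Y(d)\in\cdot\,,\,D(\pi)=d)\ge0. \tag{A.1}$$
This proves necessity.

For sufficiency, fix an interior $d$. Let $F^A(\cdot\mid y)$ be the distribution function of $V_d$ given $Y(d)=y$ under $M_d$. Let $F^B(\cdot\mid y)$ be that of $V_{d+1}$ given $Y(d)=y$ under $M_{d+1}$. Draw $Y$ from $A_d(1)=B_d(1)$, draw an independent uniform $U$, and set
$$V=\inf\{u:F^A(u\mid Y)\ge U\},\qquad V'=\inf\{v:F^B(v\mid Y)\ge U\}.$$
Call the distribution of $(V,Y,V')$ the link $C_d$. Its first two coordinates agree with $M_d$, and its last two with $M_{d+1}$.

For $\pi\in\Pi$, the assumed inequality of measures gives $F^B(\pi_{d+1}\mid Y)\le F^A(\pi_d\mid Y)$ almost surely. Hence, almost surely,
$$V'\le\pi_{d+1}\ \Rightarrow\ U\le F^B(\pi_{d+1}\mid Y)\le F^A(\pi_d\mid Y)\ \Rightarrow\ V\le\pi_d. \tag{A.2}$$

Now draw $(Y(0),Y(1),V_1)$ from $M_1$. For $d=1,\dots,J-1$ in turn, draw $V_{d+1}$ from $C_d$ conditional on $(V_d,Y(d))$. Then draw $Y(d+1)$ from $M_{d+1}$ conditional on $(Y(d),V_{d+1})$. By induction, $(V_d,Y(d),V_{d+1})$ has distribution $C_d$ and $(Y(d),Y(d+1),V_{d+1})$ has distribution $M_{d+1}$. By (A.2), every $\pi\in\Pi$ is admissible.

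**Part (ii).** Necessity follows from (A.1) and independence. Conversely, since $Q_d(z)\ge0$, equation (2) implies the inequalities of part (i) for $\Pi=\{p(z)\}$. Take the resulting joint distribution, draw $Z$ independently, and let $D(z)=D(p(z))$. Assumption 1 holds, and (A.1) shows that the data are reproduced.

**Part (iii).** Each restriction in (ii) involves one dose. Any $B_{d-1}$ and $A_d$ come from a common margin, obtained by making $Y(d-1)$ and $Y(d)$ independent given $V_d$. This proves the product structure.

A single index requires $A_d=B_d$. Conversely, given solutions of (2) with this property, draw one uniform $V$ and draw the outcomes independently from their conditional distributions given $V$. Each $p(z)$ is admissible because $p_d(z)$ is nonincreasing in $d$. ∎

### A.2 Proof of Proposition 1

**Part (i).** Let $\Phi+h$ arise from another solution for dose $d$. Then $h$ takes equal values at the two ends of every rung, and $-m\le h'\le1-m$ almost everywhere. Summing along paths gives
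$$-c(t,s)\le h(t)-h(s)\le c(s,t).$$
Traveling a path out and back costs exactly its rail length, so $c(s,t)+c(t,s)\le\rho(s,t)$.

**Part (ii).** Put $h(x)=c(s,x)-c(s,0)$. By the triangle inequality, $h$ is Lipschitz, satisfies $-m\le h'\le1-m$, and is equal across every rung. It vanishes at the bottom of each rail. Bernoulli outcomes with conditional means $m+h'$ therefore satisfy Theorem 1(ii), and $h(t)-h(s)=c(s,t)$. Exchanging $s$ and $t$ gives the other endpoint. Mixtures give the points between.

**Part (iii).** Put $h(x)=\rho(s,x)-\rho(s,0)$, so that $|h'|\le1$ and $h$ is equal across every rung. Add $\pm\eta h'(x)(G_1-G_0)$ to the conditional distribution of $Y(d)$ at each rail point $x$. By Assumption 2 the results are probability distributions.

The measures $A_d$ and $B_d$ change by $\pm\eta h(G_1-G_0)$, so Theorem 1(ii) still holds. The target changes by $\pm\eta(\mu_1-\mu_0)\rho(s,t)$.

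By Theorem 1(iii), each argument also applies on the single-index ladder. ∎

### A.3 A connection lemma

**Lemma 1.** *Consider a bipartite graph with $n$ vertices on each side and independent edges, each present with probability at least $16/n$. Let $S$ and $T$ be fixed sets of $\ell$ vertices, each contained in one side. Suppose $\ell\to\infty$, $\ell\le L=o(n)$ and $\ell L/n\to\infty$. Then w.h.p. a path of at most $\log_2(L/\ell)+3$ edges joins $S$ to $T$.*

*Proof.* We may assume that $S$ and $T$ are disjoint. Starting from $S_0=S$, choose $S_{j+1}$ to be $2|S_j|$ neighbors of $S_j$ outside $T$ and the earlier layers.

While $|S_j|\le4L$ and $n$ is large, there are at least $n/2$ candidates. Their edges to $S_j$ have not been examined, so each is independently a neighbor with probability at least $1-e^{-16|S_j|/n}\ge8|S_j|/n$. The expected number of neighbors is thus at least $4|S_j|$. By Chernoff's bound the step fails with probability at most $e^{-|S_j|/2}$, and these probabilities sum to $o(1)$.

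Stop at the first layer that has at least $L$ vertices and lies opposite $T$. This takes at most $\log_2(L/\ell)+2$ steps. No edge to $T$ has been examined, so the probability that this layer has none is at most $e^{-16\ell L/n}\to0$. ∎

Below, the vertices are equal-length bins in two rail intervals, and the edges are Poisson rungs between bins. A path with $j$ edges gives a ladder path whose rail length is at most $j+1$ bin widths.

### A.4 Proof of Theorem 2

Use the coordinate $\varphi_j^{-1}$ on the rail for $V_j$, extended with slope one outside the range of $\varphi_j$. This changes lengths by bounded factors. In the new coordinates $0<s<t<1$.

Each rung endpoint has density at most $1$, and at least $1/2$ on $[0,1]$. An end dose therefore contributes $O_p(1/K)$ to (3). At least one of $d-1$ and $d$ is interior. By Proposition 1, it suffices to show that $\rho(s,t)$ has exact order $r_K$ when $s,t$ lie on one rail of an interior ladder.

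For $\varepsilon>0$, the two ends of a rung have the symmetric joint density
$$g(x,x')=\frac{\big|[0,1]\cap[x-\varepsilon,x+\varepsilon]\cap[x'-\varepsilon,x'+\varepsilon]\big|}{4\varepsilon^2}.$$
It is at most $1/(2\varepsilon)$ and vanishes when $|x-x'|>2\varepsilon$. It is at least $1/(8\varepsilon)$ on the band $\{(x,x')\in[0,1]^2:|x-x'|\le\varepsilon/2\}$.

A sequence is bounded in probability if every subsequence has a further subsequence that is. We may therefore treat the cases below separately.

**Lower bound.** Let $\delta_0=\min\{s,t-s,1-t\}$. A shortest path need not use any rung twice. Stop it when it first reaches $t$ or one of the four rail ends. The stopped path uses only judges' rungs, and it changes the coordinate by at least $\delta_0$. If $\varepsilon=0$, these rungs do not change the coordinate, so $\rho\ge\delta_0$.

Suppose $0<\varepsilon\le1/\log K$, so that $r_K\le3/(1+K\varepsilon)$. Fix an ordered list of $n$ distinct judges. The signed lengths of the $n$ rail segments leading from $s$ through their rungs have joint density at most one. The expected number of lists for which these segments have total length at most $a$ is therefore at most $(2Ka)^n/n!$.

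Put $n_0=\delta_0/(4\varepsilon)$ and $a=\min\{\delta_0/2,\ n_0/(4eK)\}$. Each rung changes the coordinate by at most $2\varepsilon$, so a stopped path of length at most $a$ needs at least $n_0$ rungs. Hence
$$\Pr(\rho\le a)\le\sum_{n\ge n_0}\left(\frac{2eKa}{n}\right)^n\le2^{1-n_0}\to0.$$
Moreover, $a$ is at least a constant times $r_K$.

Suppose instead $\varepsilon>1/\log K$, so that $r_K\le2\log K/K$. Take $a=\log K/(4K)$, which is eventually below $\delta_0$, and include the final segment in the count. The $n+1$ signed lengths have joint density at most $1/(2\varepsilon)$. Summing over the five destinations,
$$\Pr(\rho\le a)\le5\sum_{n\ge1}\frac{K^n(2a)^{n+1}}{2\varepsilon\,(n+1)!}\le\frac{5e^{2Ka}}{2K\varepsilon}\to0.$$

**Upper bound.** If $K\varepsilon$ is bounded, use $\rho\le t-s$. Suppose $K\varepsilon\to\infty$. A Poisson variable with mean $K/2$ is w.h.p. at most $K$. By thinning, the rungs w.h.p. contain two independent Poisson processes, each with intensity $K/(32\varepsilon)$ on the band. Let $x$ be the coordinate on the rail containing $s$, and put $b=(t-s)\varepsilon/2$.

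Use the first process to approach $t$. Move up from $s$ to the next rung with $x'-x\in[b/2,b]$ and cross it. Then move up to the next rung with $x-x'\in[b/2,b]$ and cross back. Repeat, stopping as soon as the coordinate lies in $I=[t-b,t]$. No crossing can jump over $I$.

The two classes of rungs are independent and the coordinate only increases, so every search examines a new region. Each search length is thus dominated by an exponential variable with rate $K(t-s)/128$. There are at most $4/\varepsilon+1$ searches, so their total length is $O_p(1/(K\varepsilon))$.

Use the second process to reach $t$. The square $I\times I$ lies in the band. Divide $I$ on each rail into $n=\lfloor Kb^2/(1024\varepsilon)\rfloor$ bins. Then $n\to\infty$, the bins have width $O(1/K)$, and opposite bins are joined independently with probability at least $1-e^{-32/n}\ge16/n$.

Let $S$ and $T$ be the $\ell=\lceil\log n\rceil$ bins nearest to the current position and to $t$, on their respective rails. Lemma 1 with $L=n/\sqrt\ell$ joins them in $O(\log n)$ edges. Including travel within $S$ and $T$, this adds $O(\log K/K)$ to the length. ∎

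### A.5 Proof of Theorem 3

I treat both models together. Fix an interior dose, and let $X$ be its two rails, or its one rail under a single index. Regard $f=f_d$ as a density on $X\times X$, and put
$$F(x,x')=f(x,x')+f(x',x),\qquad\kappa=\frac1m+\frac1{1-m},\qquad\lambda=\|\kappa^{1/2}F\kappa^{1/2}\|,$$
where the norm is that of an operator on $L^2(X)$. Since $1/\kappa$ is the conditional variance, $\lambda=\lambda_d$ with two rails and $\lambda=\lambda_d^{SI}$ with one. The main step is to show, for distinct covered points $s,t$ in either order, that
$$\frac{K\,c(s,t)}{\log K}\ \xrightarrow{p}\ \frac1\lambda. \tag{A.3}$$

**Lower bound in (A.3).** Fix $\theta>\lambda$. Let $c_0(x,x')$ be the cost of moving directly along a rail, with $c_0=\infty$ across rails. Let $G_K$ be the operator with kernel
$$g_K(x,x')=Ke^{-\theta Kc_0(x,x')}.$$
Because $m$ is bounded away from zero and one, the row and column integrals of $g_K$ are uniformly bounded. By Schur's test, so is $\|G_K\|$.

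For continuous $\psi$ and $x$ in the interior of a rail, a change of variables gives
$$G_K\psi(x)\to\psi(x)\left(\frac1{\theta(1-m(x))}+\frac1{\theta m(x)}\right).$$
By dominated convergence and the density of continuous functions, $G_K\to\kappa/\theta$ strongly on $L^2(X)$. Since $F$ is compact, $G_KF\to\kappa F/\theta$ in norm.

The limit is similar to $\kappa^{1/2}F\kappa^{1/2}/\theta$, so its spectral radius is $\lambda/\theta<1$. Some fixed power of $G_KF$ therefore has norm below $1/2$ for all large $K$. It follows that $\sum_{n\ge0}\|(G_KF)^n\|$ stays bounded.

As in Section A.4, it suffices to consider paths from $s$ that use distinct judges' rungs and end at a point $t'$, which is $t$ or a rail end. Let $\Sigma$ be the sum of $e^{-\theta K\cdot\text{cost}}$ over all such paths that move directly between rungs. The path with no rung contributes $o(1/K)$. Paths with $n\ge1$ rungs contribute, in expectation, at most
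$$\frac1K\iint g_K(s,x)\,\big[F(G_KF)^{n-1}\big](x,x')\,g_K(x',t')\,dx\,dx'.$$
For $n=1$ the middle kernel is bounded. For $n\ge2$ it equals $\langle F(x,\cdot),(G_KF)^{n-2}G_KF(\cdot,x')\rangle$, which is at most a constant times $\|(G_KF)^{n-2}\|$. Thus $\mathbb E\Sigma=O(1/K)$.

A path with cost at most $(1-\delta)\log K/(\theta K)$ would make $\Sigma\ge K^{\delta-1}$. By Markov's inequality this has probability $O(K^{-\delta})$. Letting $\delta\downarrow0$ and $\theta\downarrow\lambda$ proves the lower bound.

**Upper bound in (A.3).** Deleting rungs and raising costs can only increase $c$.

*Step 1: Discretization.* Divide each rail into $N$ equal cells, with $s$ and $t$ off the boundaries. Let $f_{ij}$ be the infimum of $f$ on the closed square formed by cells $i$ and $j$. Join $i$ and $j$ if $f_{ij}+f_{ji}>0$, and keep only the component containing the cell of $s$. No cell is joined to itself, because $p_{d+1}\le p_d$.

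Let $c_i^\uparrow$ and $c_i^\downarrow$ be the maxima of $1-m$ and $m$ on cell $i$. For small $\gamma>0$, put
$$F_{ij}=(1-2\gamma)(f_{ij}+f_{ji}),\qquad\kappa_i=1/c_i^\uparrow+1/c_i^\downarrow.$$
Let $\lambda'$ be the largest eigenvalue of the matrix $\sqrt{\kappa_i\kappa_j}\,F_{ij}/N$ on the retained cells. It is the norm of the corresponding step kernel.

The set $\{f>0\}$ is open and connected. Any two of its points are thus joined by a curve with a neighborhood on which $f$ is bounded away from zero. So every point of the set eventually lies in a retained square, and the cell of $t$ is eventually retained. By lower semicontinuity and dominated convergence, the step kernels converge in $L^2$ to $(1-2\gamma)\kappa^{1/2}F\kappa^{1/2}$. Fix $N$ and $\gamma$ so that $\lambda'$ is as close to $\lambda$ as desired.

The judges w.h.p. contain a Poisson process with intensity $(1-\gamma)Kf$. Extract from it a *growth process* with intensity $(1-2\gamma)Kf_{ij}$ on the retained squares, and an independent *reserve* with intensity $\gamma Kf$.

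*Step 2: Growth.* Start an upward and a downward particle at $s$. A particle in cell $i$ with direction $\sigma$ moves at speed $1/(Kc_i^\sigma)$. When it meets a growth rung it continues, and two new particles start from the rung's far end. Call each starting point a *site*. A site created by time $\tau$ can be reached from $s$ at cost at most $\tau/K$.

Grow a second cluster from $t$ with the two speeds exchanged. From each of its sites created by time $\tau$, one can reach $t$ at cost at most $\tau/K$.

Compare the clusters with two independent branching processes. In the first, a particle of type $(i,\sigma)$ never dies, and at rate $F_{ij}/(Nc_i^\sigma)$ it produces one particle of each direction in cell $j$. Each new site is placed uniformly and independently in its cell. The second process has the directions exchanged. Both are irreducible and have growth rate $\lambda'$, since expected site counts obey $\dot n_j=\sum_in_i\kappa_iF_{ij}/N$.

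I use the following standard result (Athreya and Ney, 1972, Chapter V, Section 7). In an irreducible, supercritical, finite-type Markov branching process in continuous time with bounded offspring and growth rate $\lambda'$, the type counts times $e^{-\lambda'\tau}$ converge almost surely. The limits are finite, and they are strictly positive on survival. Survival is certain here.

Fix $0<\delta<1/8$ and set $\tau=(\tfrac12-\delta)\log K/\lambda'$. Then w.h.p. each process has between $K^{1/2-2\delta}$ and $K^{1/2-\delta/2}$ sites in every retained cell. No particle has moved farther than $r=\tau/(K\min_{i,\sigma}c_i^\sigma)$, which is of order $\log K/K$.

Given the birth times and types, the new sites are independent and uniform in their cells. The probability that two sites, including $s$ and $t$, lie within $2r$ of each other, or that a site lies within $r$ of a cell boundary, is therefore $O(K^{1-\delta}r)+o(1)=o(1)$.

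Given the past of the actual exploration, the growth rungs with neither end in a swept interval are still Poisson. The clusters can thus be coupled with the branching processes until a particle leaves its cell, two swept intervals from different sites meet, or a proposed site falls in a swept interval. Each of these requires the event just bounded. So w.h.p. the actual clusters have the stated numbers of sites, all more than $2r$ apart.

*Step 3: Connection.* Choose retained cells $i\ne j$ with $f_{ij}>0$. Divide each into $n=\lfloor aK\rfloor$ bins, where $a>0$ is small enough that reserve rungs join opposite bins with probability at least $16/n$. The constant $a$ does not depend on $\delta$.

For large $K$, distinct sites lie in distinct bins. Condition on the growth process, and let $S$ and $T$ be $\ell=\lfloor K^{1/2-2\delta}\rfloor$ bins in cell $i$ containing sites of the first and second cluster. Lemma 1 with $L=K^{1/2+3\delta}$ joins them by at most $5\delta\log_2K+4$ reserve rungs. Cost per unit length is at most one, so w.h.p.
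$$c(s,t)\le\frac{2\tau}{K}+C\delta\,\frac{\log K}{K}\le\left(\frac1{\lambda'}+C\delta\right)\frac{\log K}{K},$$
with $C$ independent of $\delta$. Letting $\delta\downarrow0$ and then $\lambda'\to\lambda$ proves (A.3).

**Completing the proof.** By Proposition 1(ii) and (A.3), an interior dose has $Kw(s,t)/\log K\to2/\lambda$ in probability. An end dose has $w=O_p(1/K)$, because the density of $p_d$ is bounded away from zero near a covered point. Equation (3) gives the limits for both models.

The kernel of $H_d$ is nonnegative, so
$$\|H_d\|\le\|H_d+H_d^*\|\le2\|H_d\|.$$
This places the limit of $W_d/W_d^{SI}$ in $[1,2]$.

For the endpoints, take $J=2$ and $m\equiv1/2$, so that the limit is $\|f+f^*\|/\|f\|$. It equals one when $p_1$ and $p_2$ have disjoint ranges. If $f$ is uniform on $\{(u,v)\in(0,1)^2:0<u-v<b\}$, Schur's test gives $\|f\|\le1/(1-b/2)$, while $\|f+f^*\|\ge\langle1,(f+f^*)1\rangle=2$. The limit is then at least $2-b$, and $b>0$ can be arbitrarily small. ∎
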